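\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\1}{\mathbf 1}
\newcommand{\loc}[1]{\langle #1\rangle}

\title{Minimax Rates in Dynamic Factor Models with Long Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine how accurately the common component of a generalized dynamic factor model can be recovered when the loadings are fractionally integrated. For stationary memory that varies across factors or rows, Wen and Hurvich obtained a consistency rate that requires $T\gg n^2$ and never exceeds $T^{1/8}$. In their model we attain $\min(n^{1/2},T^{2/5})$, with no relation between $n$ and $T$ and no condition on the gaps between memory parameters. If the short-memory filters have $s$ derivatives, the rate is $\min(n^{1/2},T^{s/(2s+1)})$, and it is optimal for every admissible array of memory parameters. For the mean squared error over the panel, under sub-Gaussian noise, we find the minimax rate for entry-wise memory of any order $d$, stationary or not. Memory has no effect on this rate when $d<s+\frac12$. It costs a logarithm at $d=s+\frac12$, and beyond that point the risk is of order $n^{-1}+T^{-s/d}$.
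\end{abstract}

\section{Introduction}

A factor model splits a large panel of time series into a common part, generated by a few shocks, and a weakly correlated remainder. In the generalized dynamic factor model (GDFM) of \citet{FHLR00}, each series responds to the shocks through its own filter. The common part then need not have a finite-dimensional static representation, and it is usually estimated by principal components in the frequency domain.

Most of the theory concerns short memory. Rates for the two-sided estimator appear in \citet{FHLR04} and, with the filter truncated, in \citet{GBRD}. \citet{FHLZ17} and \citet{BHLZ24} treat rational filters. Fractionally integrated factors are studied by \citet{Cheung}, \citet{Ergemen} and, most recently, \citet{AHT}, in models that have a static representation.

The closest work is \citet{WH}, the only paper we know on long memory without a static representation. Its main theorem (Proposition 2 there) gives a rate for the estimator of \citet{FHLR00} from $n$ series of length $T$. The memory parameters must be below $1/2$, and may vary across factors or across rows, but not both. The rate diverges only if $T/n^2\to\infty$, and it is at most of order $T^{1/8}$. For row-wise memory the theorem also needs $4\Delta+2d<1$, where $d$ is the largest memory parameter and $\Delta$ is their range. This leaves open how much of the loss is caused by long memory itself.

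We show that none of it is. Proposition \ref{p:one} gives the rate $\min(n^{1/2},T^{2/5})$ for a given series and date in the same model, under four moments, and lets memory vary across rows and factors together. Proposition \ref{p:panel} bounds the error over the whole panel for arbitrary entry-wise memory, including unit roots. Proposition \ref{p:lower} shows that both bounds are optimal. Memory begins to affect the panel rate only at $d=s+\frac12$, where $s$ is the smoothness of the short-memory filters. These rates are attained by new estimators. For the original estimator, Proposition \ref{p:trunc} removes the condition $4\Delta+2d<1$ from the truncation bound.

There are three obstacles. The first is the large variance of the common component near frequency zero. We estimate the idiosyncratic component and subtract it. The lowest frequencies can then be left untouched, at a cost that depends only on the noise. The second is that near frequency $\theta$ the loadings change on the scale $|\theta|$. We use bands that narrow toward zero, and absorb the variation within a band, together with the leakage, by a fixed number of lags.

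The third obstacle is specific to heterogeneous memory. At low frequencies, the variation of a persistent factor's loadings within a band can exceed the whole signal of another factor, so local principal components may miss that factor. We take the cross-sectional weights from a higher frequency instead. The two loading spaces can be almost orthogonal. The borrowed weights nevertheless retain a signal of order $\sqrt n$ from every factor, because the row-wise fractional filters change in modulus between the two frequencies and hardly at all in phase (Lemma \ref{l:transport}).

Several tools are borrowed. Band spectrum regression goes back to \citet{Hannan} and \citet{Engle}. Cross-sectional averages serve as factor proxies in \citet{Pesaran} and \citet{FanLiao}. Graded meshes for power singularities are classical \citep{Rice}, as is tapering of nonstationary long-memory series \citep{Velasco}. Our median over shifted samples is a variant of cycle spinning \citep{CD}.

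Section \ref{s:model} states the model and Section \ref{s:method} defines the estimators. Section \ref{s:results} contains the results, and Section \ref{s:concl} concludes. The proofs are in Appendices \ref{a:A}--\ref{a:C}.

\section{The Model}\label{s:model}

We observe $X_t=(x_{1t},\dots,x_{nt})^\top$ for $1\le t\le T$, where
\begin{equation}\label{e:model}
x_{it}=\chi_{it}+\xi_{it},\qquad
\chi_{it}=\sum_{l=1}^q(1-L)^{-d_{il}}g_{il}(L)u_{lt}.
\end{equation}
Here $L$ is the lag operator. The filters have real coefficients and may be two-sided. With $\iota=\sqrt{-1}$, define the $n\times q$ matrices
\[
G(\theta)=[g_{il}(e^{-\iota\theta})],\qquad
B(\theta)=[(1-e^{-\iota\theta})^{-d_{il}}g_{il}(e^{-\iota\theta})].
\]

\subsection{Additive vs.\ Entry-wise Memory}

We call the memory \emph{additive} if $d_{il}=d^{\rm r}_i+d^{\rm f}_l$ with $d^{\rm r}_i,d^{\rm f}_l\ge0$. The two cases of \citet{WH} are $d^{\rm r}\equiv0$ and $d^{\rm f}\equiv0$. Additive memory gives
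\begin{equation}\label{e:add}
B(\theta)=D_{\rm r}(e^{-\iota\theta})\,G(\theta)\,D_{\rm f}(e^{-\iota\theta}),
\end{equation}
where $D_{\rm r}(z)=\operatorname{diag}((1-z)^{-d^{\rm r}_i})$ and $D_{\rm f}(z)=\operatorname{diag}((1-z)^{-d^{\rm f}_l})$. If no structure is imposed on the array $(d_{il})$, we call the memory \emph{entry-wise}.

\subsection{Assumptions}

Let $\Pi=(-\pi,\pi]$. For a frequency, $|\theta|$ is its distance to $2\pi\mathbb Z$. For a vector, $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\sigma_q(\cdot)$ for the $q$th largest singular value. Fix integers $q,s\ge1$ and constants $d\ge0$, $C_0\ge2$ and $0<c_0\le1/(4q)$.

\begin{assumption}\label{as:noise}
$\xi_t=B_\xi(L)\epsilon_t$ with $\sup_\theta\|B_\xi(\theta)\|\le C_0$. The processes $u$ and $\epsilon$ are independent, and $Z_t=(u_t^\top,\epsilon_t^\top)^\top$ is a strictly stationary orthonormal white noise. Its fourth cumulants vanish unless all four dates coincide, and $|\operatorname{cum}(b_1^\top Z_t,\dots,b_4^\top Z_t)|\le C_0$ for all unit vectors $b_1,\dots,b_4$.
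\end{assumption}

\begin{assumption}\label{as:smooth}
$0\le d_{il}\le d$, and $G$ is $s$ times differentiable with $\|G^{(r)}(\theta)\|\le C_0\sqrt n$ for $0\le r\le s$. If $d<1/2$, then $\chi$ is the stationary process \eqref{e:model}. If $d\ge1/2$, put $\ell=\lceil d\rceil$. Then \eqref{e:model} means
$(1-L)^\ell\chi_{it}=\sum_l(1-L)^{\ell-d_{il}}g_{il}(L)u_{lt}$, with $\E|\chi_t|^2\le C_0n$ for $-\ell<t\le0$.
\end{assumption}

The next assumption is used for a single series $i$, and the last one for the whole panel.

\begin{assumption}\label{as:one}
(a) The memory is additive and $d<1/2$.
(b) $G(\theta)^*G(\theta)\succeq c_0nI_q$ for all $\theta$.
(c) The $i$th row satisfies $|G_i^{(r)}(\theta)|\le C_0$ for $0\le r\le s$.
\end{assumption}

\begin{assumption}\label{as:subg}
The $\epsilon_t$ are i.i.d., and $\E\exp(b^\top\epsilon_t)\le\exp(C_0|b|^2)$ for all $b$.
\end{assumption}

\noindent\textbf{Remark.} With $s=2$, Assumptions \ref{as:noise}--\ref{as:one} cover the setting of \citet{WH}. Assumption \ref{as:noise} states their noise conditions in the form in which their cumulant lemma uses them. For a fixed $i$, Assumption \ref{as:one}(c) follows from their bounds on $G$ at one fixed $n\ge i$. Our only addition is strict stationarity, which is used only in Proposition \ref{p:one}(ii). We do not need their gap dominance condition. Outside Proposition \ref{p:trunc} we need no smoothness of the idiosyncratic spectrum, and we never need it to be bounded below.

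\section{A Graded-Band Approach}\label{s:method}

Fix $a_0\in(0,1/2)$, and let $\mathcal T=\mathcal T_T=\mathbb Z\cap[a_0T,(1-a_0)T]$ be the central dates. Let $w:\mathbb R\to[0,1]$ be infinitely differentiable, equal to $1$ on $[a_0,1-a_0]$, and zero outside $[a_0/2,1-a_0/2]$. The tapered Fourier transform of a series $y$ is
\[
\D_ky=T^{-1/2}\sum_t w(t/T)\,y_t\,e^{-\iota\lambda_kt},\qquad\lambda_k=2\pi k/T.
\]
A \emph{block} $I$ is a set of consecutive integers, and $\D_Iy$ is the matrix with columns $\D_ky$, $k\in I$.

Given a cutoff $\theta_*$ and a width function $H$, set
\[
k_1=\lceil T\theta_*\rceil,\quad\theta_j=\lambda_{k_j},\quad m_j=\lceil TH(\theta_j)\rceil,\quad k_{j+1}=k_j+m_j.
\]
Let $I_j=\{k_j,\dots,k_{j+1}-1\}$, and let $J$ be the last index with $k_J<T/2$. In each block we form residuals $\hat e_{ik}$, $k\in I_j$, and then put
\begin{equation}\label{e:est}
\widehat\chi_{it}=x_{it}-2T^{-1/2}\operatorname{Re}\sum_{k_1\le k<T/2}\hat e_{ik}e^{\iota\lambda_kt}.
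\end{equation}

\paragraph{Regression estimator.} Take
\begin{gather*}
\rho=\rho_{nT}=\max\{n^{-1},T^{-2s/(2s+1)}\},\qquad N=\rho^{-1/(2s)},\\
\theta_*=\rho,\qquad H(\theta)=\theta^{1-1/(3s)}/N,\qquad p=12s.
\end{gather*}
The \emph{pilot block} $I_j'$ has $m_0=\lceil T\rho^{2/3}\rceil$ elements and starts at
$\max\{k_{j+1}+m_0,\lceil T\rho^{1/3}\rceil\}$.
Let the columns of $\widehat V_j$ be $q$ leading left singular vectors of $\D_{I_j'}X$. Regress the row $\D_{I_j}x_i$ by complex least squares on the rows of
\[
\D_{I_j}(L^a\widehat V_j^*X),\qquad 0\le a\le p.
\]
Inserting the residuals in \eqref{e:est} defines $\widehat\chi^{R}_{it}$. No memory parameter is used or estimated.

For a given date $t\in\mathcal T$, let $T'=\lfloor a_0T\rfloor$. For each $t'\in\mathcal T_{T'}$, compute the regression estimate of $\chi_{it}$ from the subsample of length $T'$ in which $t$ has position $t'$. Let $\widehat\chi^{\rm med}_{it}$ be a median of these estimates.

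\paragraph{Principal component estimator.} Define
\begin{equation}\label{e:tau}
\tau_T(d)=\begin{cases}
T^{-2s/(2s+1)},&d<s+\frac12,\\
T^{-2s/(2s+1)}\log T,&d=s+\frac12,\\
T^{-s/d},&d>s+\frac12.
\end{cases}
\end{equation}
Take $\theta_*=\tau_T(d)$, $p=\lceil(2d+1)(2s+1)\rceil$ and
\[
H(\theta)=\min\{(\theta^{2d}/T)^{1/(2s+1)},\ \theta\,T^{-1/(4s+2)}\}.
\]
The residuals are $\D_{I_j}X$ minus its best Frobenius approximation of rank at most $q(p+1)$. Inserting them in \eqref{e:est} defines $\widehat\chi^{P}_{it}$. This estimator uses the upper bound $d$, but not the individual $d_{il}$.

\section{Optimal Rates for the Long Memory DFM}\label{s:results}

Positive constants $C,c$ may change from line to line. They depend only on $q,s,d,C_0,c_0,a_0,w$, and on $d_*$ in Proposition \ref{p:lower}. All statements hold whenever $\min(n,T)\ge C$.

\subsection{Estimation of a Single Common Component}

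\begin{prop}\label{p:one}
Let Assumptions \ref{as:noise}--\ref{as:one} hold, and let $\rho=\max\{n^{-1},T^{-2s/(2s+1)}\}$.
\begin{enumerate}
\item[(i)] There is an event $\mathcal G$ with $\PP(\mathcal G^c)\le C\rho^c$ such that
\[
\E\Big[\1_{\mathcal G}\,\frac1T\sum_{t\in\mathcal T}(\widehat\chi^R_{it}-\chi_{it})^2\Big]\le C\rho.
\]
\item[(ii)] For every $t\in\mathcal T$ and $x>0$,
\[
\PP\Big[\min\big(n^{1/2},T^{s/(2s+1)}\big)\,|\widehat\chi^{\rm med}_{it}-\chi_{it}|>x\Big]\le Cx^{-2}+C\rho^c.
\]
\end{enumerate}
\end{prop}

\noindent\textbf{Remark.} The rate in \citet[Proposition 2]{WH} is $r=\min(\sqrt n,r_1,r_2)$. With bandwidth $B_T\le1$ and truncation lag $M$, it has
\[
r_1^{-1}=M\sqrt n\,\Big(B_T^{1-2\Delta}+\frac{\log T}{TB_T}\Big)\ge M\sqrt{n/T},
\]
and $r_2\le CM/\sqrt n$ in each of their cases. Hence, for any tuning,
\[
r^2\le r_1r_2\le C\sqrt T/n,\qquad r^4\le nr_1r_2\le C\sqrt T.
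\]
For $s=2$, Proposition \ref{p:one} gives $\min(n^{1/2},T^{2/5})$ along every path $n,T\to\infty$. The oracle rate $\sqrt n$ is reached as soon as $T\ge n^{5/4}$. For ARFIMA loadings with bounded orders and coefficients, and autoregressive roots bounded away from the unit circle, any $s$ may be used. This yields $\min(n^{1/2},T^{1/2-\varepsilon})$ for every $\varepsilon>0$.

\subsection{Entry-wise and Nonstationary Memory}

Additivity cannot simply be deleted from Proposition \ref{p:one}. Take $q=2$, $0<d<1/2$, and standard Gaussian white noises $u$ and $\xi$. Let $\varphi$ be smooth and even, with values in $[0,1]$ and compact support in $\{0<|\theta|<1/2\}$, and let $\varphi=1$ on an interval $\mathcal I$. Let the first row of $B$ be $(1,-1)$, the other odd rows $(1,1)$, and the even rows $(1,\varphi)$. Represent the even rows with $d_{i2}=d$ and $g_{i2}=(1-e^{-\iota\theta})^d\varphi$, and set all other $d_{il}=0$.

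Since $|g_{i2}|\le2^{-d}$ in the even rows, Assumption \ref{as:one}(b),(c) hold with suitable constants. On $\pm\mathcal I$, however, $u_1-u_2$ enters only the first series. Even with known parameters and an infinite sample, $\chi_{1t}$ has conditional variance at least $2|\mathcal I|/(3\pi)$, the error of the Wiener filter on that band.

For entry-wise memory we therefore average over the series. No pervasiveness condition is then needed.

\begin{prop}\label{p:panel}
Let Assumptions \ref{as:noise}, \ref{as:smooth} and \ref{as:subg} hold, with any $d\ge0$. Then
\[
\frac1{nT}\sum_{i=1}^n\sum_{t\in\mathcal T}\E(\widehat\chi^P_{it}-\chi_{it})^2\le C\{n^{-1}+\tau_T(d)\}.
\]
\end{prop}

\subsection{Lower Bounds}

\begin{prop}\label{p:lower}
Fix $d_*\in[0,d]$ and any array $(d_{il})$ with entries in $[d_*,d]$. Consider the Gaussian models with this array that satisfy Assumptions \ref{as:noise}, \ref{as:smooth}, \ref{as:one}(b), \ref{as:subg}, and \ref{as:one}(c) for every row. There is a prior on these models under which, for all $i\le n$, all $1\le t\le T$ and every estimator,
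\[
\PP\big[(\widehat\chi_{it}-\chi_{it})^2\ge c\{n^{-1}+\tau_T(d_*)\}\big]\ge\tfrac14.
\]
\end{prop}

Taking $d_*=0$ shows that Proposition \ref{p:one} is rate-optimal for each additive array, even if that array is known. Taking $d_*=d$ shows that, over the models of Proposition \ref{p:panel},
\[
\inf_{\widehat\chi}\ \sup\ \frac1{nT}\sum_{i=1}^n\sum_{t\in\mathcal T}\E(\widehat\chi_{it}-\chi_{it})^2\ \asymp\ n^{-1}+\tau_T(d).
\]
For $s=2$ the threshold is $d=5/2$. Thus $I(1)$ and $I(2)$ common components can be recovered, in levels, at the same rate as short-memory ones.

\subsection{The Truncation Error of Dynamic PCA}

Let $\Sigma_\xi=B_\xi B_\xi^*$ and $\Sigma=BB^*+\Sigma_\xi$. Let $\mathbf K(\theta)$ be the projection on the $q$ leading eigenvectors of $\Sigma(\theta)$, with Fourier coefficients $\mathbf K_h$. Its rows are the oracle filters of \citet{FHLR00}. \citet{WH} raise the question of their regularity under row-wise memory.

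\begin{prop}\label{p:trunc}
Let Assumptions \ref{as:noise}, \ref{as:smooth} and \ref{as:one}(b) hold with $d_{il}=d_i^{\rm r}$ and $d<1/2$. Suppose $\Sigma_\xi$ is differentiable with $\|\Sigma_\xi'\|\le C_0$. Then $\|\mathbf K'(\theta)\|\le C/|\theta|$ for $\theta\ne0$, and for all $M\ge1$,
\[
\E\Big|\sum_{|h|>M}\mathbf K_hX_{t-h}\Big|^2\le CnM^{2d-1}.
\]
\end{prop}

In the row-wise case of their theorem, $r_2=n^{-1/2}M^{1/2-2\Delta-d}$ can therefore be replaced by $n^{-1/2}M^{1/2-d}$, for every $\Delta$. The bound above also covers the sum over all $n$ series.

\section{Conclusion}\label{s:concl}

In the stationary long-memory GDFM with additive memory, the best rate for a common component depends only on $n$, $T$ and the smoothness of the short-memory filters. For the panel as a whole this remains true for entry-wise memory of order below $s+\frac12$, and it fails from that point on.

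Our estimators take $q$ and $s$ as given and apply to central dates. We have not optimized the lag orders or studied finite-sample performance. Adaptation to $s$, and the optimal rate for a single nonstationary series, remain open.

\appendix
\bigskip
\noindent\textbf{Roadmap and notation for the appendices.}
Appendix \ref{a:A} proves the propositions. Proposition \ref{p:one} rests on the one-block bound of Lemma \ref{l:block}, which uses Lemmas \ref{l:pilot} and \ref{l:transport} on the pilot weights. Proposition \ref{p:panel} uses Lemma \ref{l:low}. Appendix \ref{a:C} supplies the moment and approximation bounds. Every $o(1)$ is uniform over blocks and models as $\min(n,T)\to\infty$.

For a block $I$ with $m$ elements and first frequency $\theta$, write
\[
h=m/T,\qquad z_0=e^{-\iota\theta},\qquad v(z)=(z-z_0)/h.
\]
All our blocks have $\theta\in(0,4]$ and $h/\theta=o(1)$. A polynomial in $z$ is identified with the filter obtained by putting $z=L$. On the disc $|z-z_0|\le\theta/10$ define, with principal branches,
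\[
\widetilde G(z)=\sum_{r<s}G^{(r)}(\theta)\frac{(\iota\log(z/z_0))^r}{r!},\qquad
\widetilde B(z)=[(1-z)^{-d_{il}}\widetilde G_{il}(z)].
\]
These functions are analytic there, because
\begin{equation}\label{e:phase}
1-e^{-\iota\theta}=2\sin(\theta/2)\,e^{\iota(\pi-\theta)/2},\qquad 2\sin(\theta/2)\ge0.45\,\theta.
\end{equation}
Let $Q$ be the Taylor polynomial of $\widetilde B$ of degree $p$ at $z_0$. For a matrix transfer function $F$, put
\[
\loc F_k^2=T\int_\Pi\|F(\omega)\|_F^2\,(1+T|\omega-\lambda_k|)^{-\nu}d\omega,\qquad\nu=4p+2s+2d+4.
\]
For $k\in I$,
\begin{equation}\label{e:v}
|v(e^{-\iota\omega})|\le|\omega-\theta|/h\le C(1+T|\omega-\lambda_k|),
\end{equation}
so $\loc{v^a}_k\le C$ for $0\le a\le2p$. Finally, $P_{\mathbf U}$ is the orthogonal projection on the row space of a matrix $\mathbf U$, acting on rows from the right.

\section{Proofs of Propositions \ref{p:one}--\ref{p:trunc}}\label{a:A}

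The map $(w(t/T)\xi_{it})_{t\le T}\mapsto(\D_k\xi_i)_{0\le k<T}$ is unitary, and $w(t/T)=1$ on $\mathcal T$. Write $\hat{\mathbf e}_{ij}=(\hat e_{ik})_{k\in I_j}$. By conjugate symmetry, \eqref{e:est} satisfies
\begin{equation}\label{e:pars}
\sum_{t\in\mathcal T}(\widehat\chi_{it}-\chi_{it})^2\le2\sum_{j\le J}|\hat{\mathbf e}_{ij}-\D_{I_j}\xi_i|^2+\Omega_i,\qquad\E\Omega_i\le CT\theta_*.
\end{equation}
Here $\Omega_i$ sums $|\D_k\xi_i|^2$ over the at most $2k_1$ untouched frequencies, and its bound follows from Lemma \ref{l:mom}(c).

\subsection{Proof of Proposition \ref{p:one}}

We have $n\ge1/\rho$, $T\ge N/\rho$ and $\theta_j\ge\rho=N^{-2s}$. Hence $TH(\theta_j)\ge N^{2/3}$, and $h_j=m_j/T$ satisfies
\begin{equation}\label{e:mesh}
H(\theta_j)\le h_j\le2H(\theta_j)\le2N^{-1/3}\theta_j.
\end{equation}
Since $\theta_{j+1}=\theta_j+2\pi h_j$, sums over blocks are comparable to integrals:
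\[
J\le C\int_\rho^4\frac{d\theta}{H(\theta)}\le CN,\qquad
\sum_j\frac1{m_j}\le\frac CT\int_\rho^4\frac{d\theta}{H(\theta)^2}\le CN^{-1/3}.
\]
Likewise $\sum_jm_j\theta_j^{-2d}\le CT$, because $d<1/2$.

Let $\mathcal G$ be the intersection of the events $\mathcal G_j$ of Lemma \ref{l:block}. Then
\[
\PP(\mathcal G^c)\le C(\rho^{(1-2d)/6}+N^{-1/3}+N\rho)\le C\rho^c.
\]
By \eqref{e:pars} and that lemma, the expectation in (i) is at most
\[
\frac CT\Big(J+\rho\sum_jm_j\theta_j^{-2d}+T\rho\Big)\le C\rho.
\]

If the median has error above $x\sqrt\rho$, so do at least half of the subsample estimates. By strict stationarity, the error from the subsample that places $t$ at position $t'$ has the law of the error $E_{t'}$ at date $t'$ computed from $X_1,\dots,X_{T'}$. Markov's inequality bounds the probability in (ii) by
\[
\frac2{|\mathcal T_{T'}|}\sum_{t'\in\mathcal T_{T'}}\PP(E_{t'}^2>x^2\rho).
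\]
Part (i) for sample size $T'$, with $\rho_{nT'}\le C\rho$, bounds this by $Cx^{-2}+C\rho^c$. \qed

\subsection{Proof of Proposition \ref{p:panel}}

Write $\tau=\tau_T(d)$. By \eqref{e:tau}, $\tau\ge T^{-2s/(2s+1)}$ and $\tau^{d}\ge T^{-s}$. Thus $TH(\theta_j)\ge1$ and $h_j\le2H(\theta_j)$. Comparison with an integral gives, in each of the three cases,
\[
J\le CT^{1/(2s+1)}\int_\tau^4\theta^{-2d/(2s+1)}d\theta+CT^{1/(4s+2)}\log T\le CT\tau.
\]

Fix $I=I_j$. Write $\D_IX=\mathbf S+\mathbf R+\boldsymbol\Xi$, where $\mathbf S=\D_I(Qu)$ and $\boldsymbol\Xi=\D_I\xi$. The matrix $\mathbf S$ has rank at most $\bar q=q(p+1)$. The choices of $H$ and $p$ give
\[
m\theta^{-2d}h^{2s}\le C,\qquad\theta^{-2d}(h/\theta)^{2p+2}\le CT^{2d-(p+1)/(2s+1)}\le C/T.
\]
Lemmas \ref{l:approx} and \ref{l:low} then yield $\E\|\mathbf R\|_F^2\le Cn$.

By Lemma \ref{l:mom}(c) and Assumption \ref{as:subg}, $\PP(|b_1^*\boldsymbol\Xi b_2|>x)\le4e^{-cx^2}$ for unit vectors $b_1,b_2$. The two complex unit spheres have $1/4$-nets of sizes at most $9^{2n}$ and $9^{2m}$, and $\|\boldsymbol\Xi\|$ is at most twice the maximum over these nets \citep[Section 4.4]{Versh}. A union bound gives $\E\|\boldsymbol\Xi\|^2\le C(n+m)$.

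Let $\widehat{\mathbf S}$ be the fitted matrix. We use the standard argument for reduced-rank fits \citep[e.g.][]{BSW}. Optimality gives
\[
\|\widehat{\mathbf S}-\mathbf S\|_F^2\le2\operatorname{Re}\operatorname{tr}\{(\widehat{\mathbf S}-\mathbf S)^*(\mathbf R+\boldsymbol\Xi)\}.
\]
Since $\widehat{\mathbf S}-\mathbf S$ has rank at most $2\bar q$, it follows that
$\|\widehat{\mathbf S}-\mathbf S\|_F\le2\|\mathbf R\|_F+2\sqrt{2\bar q}\,\|\boldsymbol\Xi\|$.
The residual matrix differs from $\boldsymbol\Xi$ by $\mathbf S-\widehat{\mathbf S}+\mathbf R$, whose expected squared norm is at most $C(n+m)$. Summing \eqref{e:pars} over $i$ gives the total $C(nJ+T+nT\tau)$. Divide by $nT$. \qed

\subsection{Proof of Proposition \ref{p:lower}}

Let $u$ and $\xi$ be standard Gaussian white noises. Assign the series to the shocks cyclically, $i\mapsto l(i)$, and put $d_i=d_{i,l(i)}$. Let $G^0_{il}=\1\{l=l(i)\}$, so that $\sigma_q(G^0)^2\ge n/(2q)$. Let $\chi^0$ be the corresponding common component, with zero initial values if $d\ge1/2$. We treat the two terms separately and use the prior that belongs to the larger one.

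\emph{The term $1/n$.} Put all mass on $G^0$. Let $\ell=\lceil d\rceil$, and let $b$ be the sequence obtained by applying $(1-L)^\ell$ to a unit impulse at $t$. Write $u_{l(i)}=\zeta b+u^\perp$, where $\zeta\sim\mathcal N(0,|b|^{-2})$ is independent of $u^\perp$. Reveal $u^\perp$ and the other shocks.

The variable $\zeta$ enters each series $i'$ with $l(i')=l(i)$ through the coefficients of $(1-L)^{\ell-d_{i'}}$, starting at date $t$. Their squares sum to at most $4^\ell$, and the first coefficient is $1$. Hence $\chi_{it}$ is conditionally Gaussian with variance at least $4^{-\ell}/(n+1)$. This gives the claim.

\emph{The term $\tau_T(d_*)$.} Put $h_k=(2^{-2kd_*}/T)^{1/(2s+1)}$. For each $k\ge0$ with $1/T\le h_k\le2^{-k}$, place $\lfloor2^{-k}/h_k\rfloor$ disjoint intervals of length $h_k$ in $[2^{-k},2^{1-k}]$. If $d_*<s+\frac12$, these counts decrease geometrically from $T^{1/(2s+1)}$. Otherwise the admissible $k$ are those with $2^{-k}\ge T^{-s/d_*}$, and the counts are constant or increase geometrically. In all cases the number of intervals is $J\asymp T\tau_T(d_*)$.

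Fix a nonzero smooth real $\varphi$ supported in $(0,1)$. If the $j$th interval is $(\theta,\theta+h)$, set
\[
a_j(\omega)=c_1(Th)^{-1/2}\varphi((|\omega|-\theta)/h).
\]
Replace the nonzero entry in row $i$ of $G^0$ by
\[
1+(1-e^{-\iota\omega})^{d_i}\sum_j\alpha_{ij}a_j(\omega),
\]
where the $\alpha_{ij}$ are independent with density $\cos^2(\pi\alpha/2)$ on $[-1,1]$. On an interval at level $k$, the perturbation and its first $s$ derivatives are bounded by $Cc_12^{-kd_*}(Th_k)^{-1/2}h_k^{-s}=Cc_1$. For small $c_1$, all the conditions on $G$ hold.

Fix $i$ and put $y_t=(a_j(L)u_{l(i),t})_{j\le J}$. We take $\chi_{it}=\chi^0_{it}+y_t^\top\alpha_i$. The coordinates of $y$ are independent Gaussian processes with a common variance $c_2/T$. Thus $V=\E|y_t|^2=c_2J/T\asymp\tau_T(d_*)$, and the condition on initial values holds. Let $\gamma_j$ be their autocovariances. The Gaussian moment formula and Parseval's identity give
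\begin{equation}\label{e:info}
\begin{aligned}
\sum_{t'=1}^T\E(y_t^\top y_{t'})^2&\le\sum_{r\in\mathbb Z}\Big(\sum_j\gamma_j(r)\Big)^2+\frac{2TV^2}J\\
&\le V\sup_\omega\sum_ja_j(\omega)^2+2c_2V\le CV,
\end{aligned}
\end{equation}
where the last step uses $Th_k\ge1$.

The rest is a version in probability of the van Trees argument \citep{GL}. Reveal $u$ and all other series. What remains is the regression $x_{it'}-\chi^0_{it'}=y_{t'}^\top\alpha_i+\xi_{it'}$. Let $f$ be the conditional joint density of $(\alpha_i,x_i)$, and let $\eta=c_3y_t/\sqrt V$. The prior has Fisher information $\pi^2$ per coordinate, so the derivative of $\sqrt f$ in direction $(\eta,0)$ has squared $L^2$ norm
\[
\kappa^2=\tfrac14\Big(\pi^2|\eta|^2+\sum_{t'=1}^T(y_{t'}^\top\eta)^2\Big).
\]
The total variation distance between $f$ and its translate by $(\eta,0)$ is therefore at most $\kappa$. The set $\{|\widehat\chi_{it}-\chi_{it}|<y_t^\top\eta/2\}$ is disjoint from its own translate, so its conditional probability is at most $(1+\kappa)/2$.

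By \eqref{e:info}, $\E\kappa\le1/5$ for small $c_3$. Chebyshev's inequality gives $\PP(|y_t|^2<V/2)\le8/J$. Hence
\[
\PP\big(|\widehat\chi_{it}-\chi_{it}|\ge c_3\sqrt V/4\big)\ge\tfrac25-8/J\ge\tfrac14.
\]
This proves the proposition. \qed

\subsection{Proof of Proposition \ref{p:trunc}}

Write $D(\theta)=D_{\rm r}(e^{-\iota\theta})$. Since $B=DG$, we have $\sigma_q(B)\ge c\sqrt n$ and $B'=\Gamma B$, where
\[
\Gamma=D'D^{-1}+DG'(B^*B)^{-1}B^*,\qquad\|\Gamma\|\le C/|\theta|.
\]
Thus $\Sigma'=\Gamma\Sigma+\Sigma\Gamma^*+R$ with $\|R\|\le C/|\theta|$.

Put $\mathbf K^\perp=I-\mathbf K$. Let $S$ be the inverse of $\Sigma$ on the range of $\mathbf K$, extended by zero. By Weyl's inequality, $\|S\|\le C/n$ and $\|\Sigma\mathbf K^\perp\|\le C$. In particular there is an eigengap, and $\mathbf K$ is differentiable for $\theta\neq0$. Differentiating $\Sigma\mathbf K=\mathbf K\Sigma$ shows that $Y=\mathbf K^\perp\mathbf K'\mathbf K$ satisfies
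\[
Y=\mathbf K^\perp\Sigma'S+\Sigma\mathbf K^\perp YS.
\]
For large $n$ this gives
\[
\|Y\|\le2\|\mathbf K^\perp(\Gamma\mathbf K+\Sigma\Gamma^*S+RS)\|\le C/|\theta|.
\]
Since $\mathbf K'=Y+Y^*$ has rank at most $2q$, we get $\|\mathbf K'\|_F\le C/|\theta|$.

Splitting the integral at $|\theta|=2\delta$ now gives $\int_\Pi\|\mathbf K(\theta+\delta)-\mathbf K(\theta)\|_F^2d\theta\le C\delta$ for $0<\delta\le1$. With $\delta=1/M$, Parseval's identity yields $\sum_{M<|h|\le2M}\|\mathbf K_h\|_F^2\le C/M$. The filter $F_M$ formed from these coefficients has $\int\|F_M\|_F^2\le C/M$ and, by Cauchy--Schwarz, $\sup\|F_M\|_F\le C$. Splitting at $|\theta|=1/M$,
\[
\E|F_M(L)X_t|^2\le Cn\int_\Pi|\theta|^{-2d}\|F_M(\theta)\|_F^2\,d\theta\le CnM^{2d-1}.
\]
Apply this to $M,2M,4M,\dots$ and use Minkowski's inequality. \qed

\section{Lemmas Used in Appendix \ref{a:A}}\label{a:B}

Lemmas \ref{l:block}--\ref{l:transport} are in the setting of Proposition \ref{p:one}. We fix $j$ and use the block notation for $I=I_j$. Let $\widehat V=\widehat V_j$, let $\omega$ be the first frequency of $I'=I_j'$, and let $P$ be the projection on the range of $B(\omega)$. Put
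\[
P^\perp=I_n-P,\qquad\delta=\rho^{(1+2d)/12},\qquad r_0=\theta N^{-1/6}.
\]
From \eqref{e:mesh}, $p=12s$ and $\theta^{-d}\le C\rho^{-1/2}$ we obtain
\begin{equation}\label{e:small}
\theta^{-2d}\{h^{2s}+(h/\theta)^{2p+2}\}\le C\rho,\qquad
(r_0/\theta)^{p+1}+(h/r_0)^{p+1}\le C\rho.
\end{equation}
For the first term, note that $\theta^{-2d}h^{2s}\le C\rho\,\theta^{2s-2/3-2d}$, and the exponent is positive.

\subsection{The regression in one block}

\begin{lemma}\label{l:block}
There is an event $\mathcal G_j$ with $\PP(\mathcal G_j^c)\le C(\rho^{(1-2d)/6}/N+1/m+\rho)$ and
\[
\E\big[\1_{\mathcal G_j}|\hat{\mathbf e}_{ij}-\D_I\xi_i|^2\big]\le C(1+m\theta^{-2d}\rho).
\]
\end{lemma}

\begin{proof}
Identify a polynomial $\gamma=\sum_a\gamma_av^a$, with coefficients in $\mathbb C^{1\times q}$, with the row of its coefficients. Then $|\gamma|^2$ is the mean of $|\gamma(z)|^2$ over the circle $|z-z_0|=h$.

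Let $\mathbf U$ stack $\D_I(v^au)$ for $0\le a\le2p$, and let $\mathbf W$ stack $n^{-1/2}\D_I(v^a\widehat V^*X)$ for $0\le a\le p$. The rows of $\mathbf W$ span the same space as the regressors. Put $A(z)=n^{-1/2}\widehat V^*Q(z)$. For $\beta$ of degree at most $p$,
\begin{equation}\label{e:W}
\beta\mathbf W=(\beta A)\mathbf U+\beta\mathbf R,
\end{equation}
where $\beta A$ is the product of polynomials and $\mathbf R$ stacks
\[
n^{-1/2}\widehat V^*\D_I\{v^a(B-Q)u+v^a\xi\},\qquad0\le a\le p.
\]
Let $\mathcal A$ be the event of Lemma \ref{l:pilot}. That lemma, Lemmas \ref{l:mom}(a) and \ref{l:approx}, and \eqref{e:small} give
\begin{equation}\label{e:R}
\E[\1_{\mathcal A}\|\mathbf R\|_F^2]\le Cm\rho.
\end{equation}

On the disc $|z-z_0|\le r_0$, Lemma \ref{l:approx} and \eqref{e:small} give $\|\widetilde B-Q\|\le C\sqrt{n\rho}$. By Lemma \ref{l:transport}, on $\mathcal A$ and on this disc,
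\begin{equation}\label{e:A}
\|A(z)^{-1}\|\le C,\qquad\|A(z)\|\le C\theta^{-d}.
\end{equation}
Since $h\le r_0$, this implies $|\beta A|\ge c|\beta|$.

Write $\boldsymbol\zeta=\D_I\xi_i$. Let $\mathcal G_j$ be the part of $\mathcal A$ on which
\begin{itemize}
\item the eigenvalues of $\mathbf U\mathbf U^*$ lie in $[cm,Cm]$;
\item $|\boldsymbol\zeta|^2\le Cm$;
\item $\|\mathbf R\|_F^2\le c'm$, for a sufficiently small constant $c'$.
\end{itemize}
The probability bound follows from Lemmas \ref{l:pilot}, \ref{l:gram} and \ref{l:mom}(a), and from Markov's inequality applied to \eqref{e:R}. On $\mathcal G_j$, \eqref{e:W} gives $|\beta\mathbf W|\ge c\sqrt m\,|\beta|$.

\emph{Approximation error.} By \eqref{e:A}, $Q_iA^{-1}$ is analytic and bounded by $C\theta^{-d}$ on the disc. Let $\beta_*$ be its Taylor polynomial of degree $p$. By Cauchy's estimates, both $|\beta_*|$ and the supremum of $\beta_*$ on the disc are at most $C\theta^{-d}$. The polynomial $Q_i-\beta_*A$ has degree at most $2p$, vanishes to order $p+1$ at $z_0$, and is bounded by $C\theta^{-2d}$ on the disc. Hence
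\[
|Q_i-\beta_*A|\le C\theta^{-2d}(h/r_0)^{p+1}\le C\theta^{-d}\sqrt\rho.
\]
We can write $\D_Ix_i=\beta_*\mathbf W+\boldsymbol\zeta+\mathbf r$, where
\[
\mathbf r=\D_I\{(B_i-Q_i)u\}+(Q_i-\beta_*A)\mathbf U-\beta_*\mathbf R.
\]
The row version of Lemma \ref{l:approx} and the bounds above give $\E[\1_{\mathcal G_j}|\mathbf r|^2]\le Cm\theta^{-2d}\rho$.

\emph{Fitted noise.} By \eqref{e:W}, $\beta\mathbf W(I-P_{\mathbf U})=\beta\mathbf R(I-P_{\mathbf U})$. So on $\mathcal G_j$,
\[
|\beta\mathbf W\boldsymbol\zeta^*|\le|\beta\mathbf W|\,|\boldsymbol\zeta P_{\mathbf U}|+|\beta|\,\|\mathbf R\|\,|\boldsymbol\zeta|
\le|\beta\mathbf W|\big(|\boldsymbol\zeta P_{\mathbf U}|+C\|\mathbf R\|\big).
\]
Thus $|\boldsymbol\zeta P_{\mathbf W}|\le|\boldsymbol\zeta P_{\mathbf U}|+C\|\mathbf R\|$. The projection $P_{\mathbf U}$ has bounded rank and is independent of $\boldsymbol\zeta$, so $\E|\boldsymbol\zeta P_{\mathbf U}|^2\le C$ by Lemma \ref{l:mom}(c). The identity
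$\hat{\mathbf e}_{ij}-\boldsymbol\zeta=\mathbf r(I-P_{\mathbf W})-\boldsymbol\zeta P_{\mathbf W}$
completes the proof.
\end{proof}

\subsection{The pilot weights}

\begin{lemma}\label{l:pilot}
There is an event $\mathcal A$ with $\PP(\mathcal A^c)\le C\rho^{(1-2d)/6}/N$ on which $\|\widehat V\widehat V^*-P\|\le C\delta$. Moreover, for $k\in I$ and $0\le a\le p$,
\[
\E\big[\1_{\mathcal A}|\widehat V^*\D_k(v^a\xi)|^2\big]\le Cn\rho.
\]
\end{lemma}

\begin{proof}
We have $\omega\ge\rho^{1/3}$ and $m_0/T\le2\rho^{2/3}$. Lemma \ref{l:approx}, applied to $I'$ with degree $0$, gives
\begin{equation}\label{e:pil}
\loc{B-B(\omega)}_{k'}^2\le Cn\omega^{-3}\rho^{4/3}\le Cn\rho^{1/3}\le Cn\delta^2,\qquad k'\in I'.
\end{equation}
Put $\mathbf U_0=\D_{I'}u$ and $\boldsymbol\Xi=\D_{I'}\xi$, and write
\[
\mathbf Y=\D_{I'}X=B(\omega)\mathbf U_0+\mathbf E,\qquad\mathbf E=\mathbf R_0+\boldsymbol\Xi.
\]
Here $\E\mathbf U_0\mathbf U_0^*\succeq cm_0I_q$, $\E\boldsymbol\Xi\mathbf U_0^*=0$ and $\|\E\boldsymbol\Xi\boldsymbol\Xi^*\|\le Cm_0\le Cnm_0\delta$. Let $\mathcal A$ be the event
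\begin{gather*}
\sigma_q(\mathbf U_0)^2\ge cm_0,\qquad\|\mathbf R_0\|_F^2\le Cnm_0\delta^2,\\
\|\boldsymbol\Xi\|^2\le Cnm_0\delta,\qquad\|\boldsymbol\Xi\mathbf U_0^*\|\le\sqrt n\,m_0\delta.
\end{gather*}
By Lemma \ref{l:mom}(a) and Chebyshev's inequality, $\PP(\mathcal A^c)\le C/(m_0\delta^2)$. Since $m_0\ge N\rho^{-1/3}$, this is the stated bound.

By \eqref{e:add} and Assumption \ref{as:one}(b), $\sigma_q(B(\omega))\ge c\sqrt n$. So on $\mathcal A$,
\[
\|\mathbf E\|^2\le Cnm_0\delta,\qquad\|\mathbf EP_{\mathbf U_0}\|\le C\sqrt{nm_0}\,\delta,\qquad\sigma_q(\mathbf Y)\ge c\sqrt{nm_0}.
\]
Let $\widehat S$ and $\widehat U$ hold the $q$ leading singular values and right singular vectors of $\mathbf Y$. Then
\[
P^\perp\widehat V=P^\perp\mathbf E\widehat U\widehat S^{-1},\qquad
(I-P_{\mathbf U_0})\widehat U=(I-P_{\mathbf U_0})\mathbf E^*\widehat V\widehat S^{-1}.
\]
Since $P$ and $\widehat V\widehat V^*$ have equal rank,
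\[
\|\widehat V\widehat V^*-P\|=\|P^\perp\widehat V\|\le\frac{\|\mathbf EP_{\mathbf U_0}\|}{\sigma_q(\mathbf Y)}+\frac{\|\mathbf E\|^2}{\sigma_q(\mathbf Y)^2}\le C\delta.
\]

Now put $\psi=\D_k(v^a\xi)$. We have $\widehat V^*=\widehat V^*P+\widehat S^{-1}\widehat U^*(P^\perp\mathbf Y)^*$, so on $\mathcal A$,
\[
|\widehat V^*\psi|^2\le2|P\psi|^2+\frac C{nm_0}\sum_{k'\in I'}|(\D_{k'}P^\perp X)^*\psi|^2.
\]
The first term has mean at most $C$, because $P$ is nonrandom and has rank $q$. The transfer function of $P^\perp X$ is $P^\perp(B-B(\omega),B_\xi)$, so Lemma \ref{l:mom}(b) applies by \eqref{e:pil}. The blocks $I$ and $I'$ are at least $m_0$ apart. The right side therefore has mean at most $C(1+n/T+nm_0^{-4})\le Cn\rho$.
\end{proof}

\begin{lemma}\label{l:transport}
On $\mathcal A$, $\sigma_q(\widehat V^*\widetilde B(z))\ge c\sqrt n$ for every complex $z$ with $|z-z_0|\le r_0$.
\end{lemma}

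\begin{proof}
Put $\Lambda=(\omega/\theta)^d$ and $\delta'=\delta+\omega^{-d}(\omega-\theta+r_0)$. We first show that
\begin{equation}\label{e:Lam}
\omega-\theta=o(1),\qquad\delta'^2\Lambda=o(1).
\end{equation}
Suppose $I'$ starts at $\lceil T\rho^{1/3}\rceil$. Then $\omega\le C\rho^{1/3}$, $\Lambda\le C\rho^{-2d/3}$ and $\delta'\le\delta+2\omega^{1-d}\le C\delta$. Hence $\delta'^2\Lambda\le C\rho^{(1-2d)/6}$. Otherwise $\omega-\theta=2\pi(h+m_0/T)=o(\omega)$, so $\Lambda\le C$ and $\delta'=o(1)$. This proves \eqref{e:Lam}.

Let $D_1=D_{\rm r}(e^{-\iota\omega})$ and $\Phi=D_{\rm r}(z)D_1^{-1}$. By \eqref{e:phase} and \eqref{e:Lam}, the diagonal entries of $\Phi$ have argument $o(1)$ and modulus in $[1/2,C\Lambda]$.

For a unit vector $b\in\mathbb C^q$, let $y=D_1\widetilde G(z)D_{\rm f}(z)b$, so that $\widetilde B(z)b=\Phi y$. The matrix $D_1G(\omega)$ has the same range as $P$, and its smallest singular value is at least $c\sqrt n$. Also $\|D_1\{\widetilde G(z)-G(\omega)\}\|\le C\sqrt n\,\delta'$ and $|D_{\rm f}(z)b|\ge c$. Together with Lemma \ref{l:pilot}, these give
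\[
|y|\ge c\sqrt n,\qquad|y-\widehat V\widehat V^*y|\le C\delta'|y|.
\]
Put $\mu=\sum_{a}|\Phi_{aa}||y_a|^2$. Then $\operatorname{Re}y^*\Phi y\ge\mu/2$, $|y|^2\le2\mu$ and $|\Phi y|^2\le C\Lambda\mu$. Therefore
\[
|y|\,|\widehat V^*\Phi y|\ge\operatorname{Re}y^*\Phi y-C\delta'|y||\Phi y|\ge\mu\big(\tfrac12-C\delta'\sqrt\Lambda\big)\ge|y|^2/8,
\]
by \eqref{e:Lam}. Hence $|\widehat V^*\widetilde B(z)b|\ge c\sqrt n$.
\end{proof}

\subsection{The nonstationary part}

Let $B^\circ=B$ if $d<1/2$, and $B^\circ(\omega)=B(\omega)\1\{|\omega|>1/T\}$ otherwise.

\begin{lemma}\label{l:low}
Under Assumptions \ref{as:noise} and \ref{as:smooth}, $y=\chi-B^\circ(L)u$ satisfies $\E|\D_ky|^2\le Cn/T$ whenever $T|\lambda_k|\ge T^{1/(2s+1)}$.
\end{lemma}

\begin{proof}
Only $d\ge1/2$ needs proof. Write $\nabla=1-L$ and $\|\cdot\|_2=(\E|\cdot|^2)^{1/2}$. The transfer function of $\nabla^\ell y$ is bounded by $C\sqrt n$ and supported in $|\omega|\le1/T$. Hence $\|\nabla^ay_t\|_2\le C\sqrt n\,T^{\ell-a}$ for $a\ge\ell$.

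The initial values of $y$ have norm at most $C\sqrt n\,T^d$. Summing $\ell$ times gives $\|y_t\|_2\le C\sqrt n\,T^{2\ell}$ for $-\ell<t\le T$. Thus $\|\nabla^ay_t\|_2\le C\sqrt n\,T^{3\ell-a}$ for all $a\ge0$ and $1\le t\le T$.

For fixed $r$, the discrete Leibniz rule gives $\|\nabla^r\{w(t/T)y_t\}\|_2\le C_r\sqrt n\,T^{3\ell-r}$. Summation by parts $r$ times yields
\[
\|\D_ky\|_2\le C_r\sqrt n\,T^{3\ell+1/2}(T|\lambda_k|)^{-r}.
\]
Take $r=(3\ell+1)(2s+1)$.
\end{proof}

\section{Lemmas Used in Appendices \ref{a:A} and \ref{a:B}}\label{a:C}

Assumptions \ref{as:noise} and \ref{as:smooth} are in force. Let $\widehat w(\omega)=T^{-1/2}\sum_tw(t/T)e^{\iota t\omega}$. Summation by parts gives, for every $r$,
\begin{equation}\label{e:ker}
|\widehat w(\omega)|\le C_r\sqrt T\,(1+T|\omega|)^{-r}.
\end{equation}
Also $\bar w=(2\pi)^{-1}\int_\Pi|\widehat w|^2=T^{-1}\sum_tw(t/T)^2$ lies in $[c,1]$.

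\begin{lemma}\label{l:mom}
Let $y=F(L)Z$ and $\check y=\check F(L)Z$, where the filters may be complex. Let $I$ be a block with $m\le T$ elements, and put $\mathbf Y=\D_Iy$ and $\check{\mathbf Y}=\D_I\check y$.
\begin{enumerate}
\item[(a)] If $\loc F_k\le f$ and $\loc{\check F}_k\le\check f$ on $I$, then $\E\|\mathbf Y\|_F^2\le Cmf^2$, $\operatorname{Var}\|\mathbf Y\|_F^2\le Cmf^4$, and
\[
\E\|\mathbf Y\check{\mathbf Y}^*-\E\mathbf Y\check{\mathbf Y}^*\|_F^2\le Cmf^2\check f^2.
\]
\item[(b)] Suppose $y$ and $\check y$ have $n$ coordinates, $\loc F_{k'}^2\le Cn$, and $\loc{b^*\check F}_k\le C$ for all unit $b$. Then
\[
\E|(\D_{k'}y)^*\D_k\check y|^2\le C\{n+n^2/T+n^2(1+T|\lambda_k-\lambda_{k'}|)^{-4}\}.
\]
\item[(c)] For nonrandom unit vectors $b_1,b_2$, we have $b_1^*(\D_I\xi)b_2=\sum_t\alpha_t\epsilon_t$ with $\sum_t|\alpha_t|^2\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $y$ and $\check y$ be scalar. Then $\D_ky=\sum_t\alpha_{kt}Z_t$, where
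\[
\alpha_{kt}=\frac1{2\pi}\int_\Pi F(\omega)\widehat w(\omega-\lambda_k)e^{-\iota t\omega}d\omega.
\]
Parseval's identity, \eqref{e:ker} and Cauchy--Schwarz give
\begin{align*}
|\E\,\D_ky\,\overline{\D_{k'}\check y}|&\le C\loc F_k\loc{\check F}_{k'}(1+T|\lambda_k-\lambda_{k'}|)^{-2},\\
|\E\,\D_ky\,\D_{k'}\check y|&\le C\loc F_k\loc{\check F}_{k'}(1+T|\lambda_k+\lambda_{k'}|)^{-2}.
\end{align*}
They also give $\sum_t|\alpha_{kt}|^2\le C\loc F_k^2$ and $\max_t|\alpha_{kt}|\le CT^{-1/2}\loc F_k$. By Assumption \ref{as:noise}, a fourth cumulant of such variables or their conjugates is a single sum over $t$. It is therefore at most $C/T$ times the product of the four corresponding $\loc\cdot$.

(a) Let $F_a$ be the $a$th row of $F$. Expanding into pairings and a cumulant,
\[
|\operatorname{Cov}(Y_{ak}\overline{\check Y_{bk}},Y_{a'k'}\overline{\check Y_{b'k'}})|\le C\loc{F_a}_k\loc{\check F_b}_k\loc{F_{a'}}_{k'}\loc{\check F_{b'}}_{k'}\,e_{kk'},
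\]
where $e_{kk'}=T^{-1}+\sum_\pm(1+T|\lambda_k\pm\lambda_{k'}|)^{-2}$. We have $\sum_{k,k'\in I}e_{kk'}\le Cm$ and $\sum_a\loc{F_a}_k^2=\loc F_k^2$. For the last claim, sum over $(a',b')=(a,b)$ and use Cauchy--Schwarz. For the variance, take $\check y=y$ and sum over $a=b$ and $a'=b'$. The mean follows from the first covariance bound.

(b) Put $Y=\D_{k'}y$ and $\psi=\D_k\check y$. Then $\E|Y|^2\le Cn$ and $\|\E\psi\psi^*\|\le C$. The same expansion gives
\begin{align*}
\E|Y^*\psi|^2\le{}&|\E Y^*\psi|^2+\operatorname{tr}(\E YY^*\,\E\psi\psi^*)+\|\E Y\psi^\top\|_F^2\\
&+\sum_{a,b}|\operatorname{cum}(\bar Y_a,\psi_a,Y_b,\bar\psi_b)|.
\end{align*}
The second and third terms are each at most $\E|Y|^2\,\|\E\psi\psi^*\|\le Cn$. The scalar bounds control the other two, since $\sum_a\loc{F_a}_{k'}\loc{\check F_a}_k\le Cn$.

(c) By unitarity of the discrete Fourier transform, the variable equals $\sum_t\beta_tb_1^*\xi_t$ with $\sum_t|\beta_t|^2\le1$. Now use $\|B_\xi\|\le C_0$ and Parseval's identity.
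\end{proof}

\begin{lemma}\label{l:approx}
For $|z-z_0|\le\theta/20$,
\[
\|Q(z)\|_F\le C\sqrt n\,\theta^{-d},\qquad\|\widetilde B(z)-Q(z)\|_F\le C\sqrt n\,\theta^{-d}(|z-z_0|/\theta)^{p+1}.
\]
For $k\in I$ and $0\le a\le p$,
\[
\loc{v^a(B^\circ-Q)}_k^2\le Cn\theta^{-2d}\{h^{2s}+(h/\theta)^{2p+2}\}.
\]
The same holds with any smaller degree in place of $p$. Under Assumption \ref{as:one}(c), the bounds hold for row $i$ with $n$ replaced by $1$.
\end{lemma}

\begin{proof}
On $|z-z_0|\le\theta/10$ we have $\|\widetilde B\|_F\le C\sqrt n\,\theta^{-d}$. Cauchy's estimates give the first two bounds. For real $\omega$ with $|\omega-\theta|\le\theta/20$, Taylor's theorem for $G$ then gives
\begin{equation}\label{e:tay}
\|B^\circ(\omega)-Q(e^{-\iota\omega})\|_F\le C\sqrt n\,\theta^{-d}\{|\omega-\theta|^s+(|\omega-\theta|/\theta)^{p+1}\}.
\end{equation}
For all other $\omega$, the right side of \eqref{e:tay} bounds $\|Q(e^{-\iota\omega})\|_F$. It also bounds $\|B^\circ(\omega)\|_F$ unless $|\omega|<\theta/4$. By \eqref{e:v} and the choice of $\nu$, this majorant contributes at most the claimed amount.

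It remains to treat $B^\circ$ on $|\omega|<\theta/4$, where $|\omega-\lambda_k|\ge c\theta$. In both the stationary and the nonstationary case,
\[
\int_{|\omega|<\theta/4}\|B^\circ\|_F^2\,d\omega\le Cn\theta^{1-2d}(T\theta)^{2d}.
\]
The contribution is at most $Cn\theta^{-2d}(T\theta)^{1+2d+2p-\nu}$. Since $h\ge1/T$, this is at most $Cn\theta^{-2d}(h/\theta)^{2p+2}$. The argument for a smaller degree or a single row is identical.
\end{proof}

\begin{lemma}\label{l:gram}
In the setting of Lemma \ref{l:block}, the eigenvalues of $\mathbf U\mathbf U^*$ lie in $[cm,Cm]$ with probability at least $1-C/m$.
\end{lemma}

\begin{proof}
Let $\gamma$ have degree at most $2p$ and $|\gamma|=1$. We have $|v(e^{-\iota\omega})-v(e^{-\iota\lambda_k})|\le T|\omega-\lambda_k|/m$. With \eqref{e:v} and \eqref{e:ker}, this gives
\begin{align*}
\E|\gamma\mathbf U|^2&=\sum_{k\in I}\frac1{2\pi}\int_\Pi|\gamma(e^{-\iota\omega})|^2|\widehat w(\omega-\lambda_k)|^2d\omega\\
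&=\bar w\sum_{k\in I}|\gamma(e^{-\iota\lambda_k})|^2+O(1).
\end{align*}
At the frequency $\theta+2\pi r/T$, $0\le r<m$, we have $v=-2\pi\iota z_0r/m+O(h)$. Since $h=o(1)$ and $m\ge N^{2/3}$,
\[
m^{-1}\E|\gamma\mathbf U|^2=\bar w\int_0^1\Big|\sum_a\gamma_a(-2\pi\iota z_0x)^a\Big|^2dx+o(1).
\]
The integral lies in $[c,C]$, because $|z_0|=1$ and all norms on polynomials of bounded degree are equivalent. Lemma \ref{l:mom}(a) and Chebyshev's inequality complete the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Ammon et al.(2026)]{AHT} Ammon, D., Hartl, T., and Tschernig, R. (2026). Estimation and model selection in factor models with long memory. arXiv:2611.22289.

\bibitem[Barigozzi et al.(2024)]{BHLZ24} Barigozzi, M., Hallin, M., Luciani, M., and Zaffaroni, P. (2024). Inferential theory for generalized dynamic factor models. \emph{Journal of Econometrics} 239.

\bibitem[Bunea et al.(2011)]{BSW} Bunea, F., She, Y., and Wegkamp, M. (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. \emph{Annals of Statistics} 39.

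\bibitem[Cheung(2022)]{Cheung} Cheung, Y. L. (2022). Long memory factor model: on estimation of factor memories. \emph{Journal of Business \& Economic Statistics} 40.

\bibitem[Coifman and Donoho(1995)]{CD} Coifman, R., and Donoho, D. (1995). Translation-invariant de-noising. In \emph{Wavelets and Statistics}. Springer.

\bibitem[Engle(1974)]{Engle} Engle, R. (1974). Band spectrum regression. \emph{International Economic Review} 15.

\bibitem[Ergemen(2023)]{Ergemen} Ergemen, Y. E. (2023). Parametric estimation of long memory in factor models. \emph{Journal of Econometrics} 235.

\bibitem[Fan and Liao(2022)]{FanLiao} Fan, J., and Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{Journal of the American Statistical Association} 117.

\bibitem[Forni et al.(2000)]{FHLR00} Forni, M., Hallin, M., Lippi, M., and Reichlin, L. (2000). The generalized dynamic-factor model: identification and estimation. \emph{Review of Economics and Statistics} 82.

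\bibitem[Forni et al.(2004)]{FHLR04} Forni, M., Hallin, M., Lippi, M., and Reichlin, L. (2004). The generalized dynamic factor model: consistency and rates. \emph{Journal of Econometrics} 119.

\bibitem[Forni et al.(2017)]{FHLZ17} Forni, M., Hallin, M., Lippi, M., and Zaffaroni, P. (2017). Dynamic factor models with infinite-dimensional factor space: asymptotic analysis. \emph{Journal of Econometrics} 199.

\bibitem[Gersing et al.(2026)]{GBRD} Gersing, P., Barigozzi, M., Rust, C., and Deistler, M. (2026). The canonical decomposition of factor models: weak factors are everywhere. arXiv:2307.10067, version of June 2026.

\bibitem[Gill and Levit(1995)]{GL} Gill, R., and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

\bibitem[Hannan(1963)]{Hannan} Hannan, E. J. (1963). Regression for time series. In M. Rosenblatt (ed.), \emph{Time Series Analysis}. Wiley.

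\bibitem[Pesaran(2006)]{Pesaran} Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74.

\bibitem[Rice(1969)]{Rice} Rice, J. R. (1969). On the degree of convergence of nonlinear spline approximation. In \emph{Approximations with Special Emphasis on Spline Functions}. Academic Press.

\bibitem[Velasco(1999)]{Velasco} Velasco, C. (1999). Non-stationary log-periodogram regression. \emph{Journal of Econometrics} 91.

\bibitem[Vershynin(2018)]{Versh} Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wen and Hurvich(2026)]{WH} Wen, Q., and Hurvich, C. M. (2026). Long memory in intrinsically dynamic factor models. arXiv:2605.24156.

\end{thebibliography}
\end{document}
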